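\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\mathfrak{c}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{\bf Non-convergence of stochastic gradient descent\\ for deep neural networks of arbitrary width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheridito, Jentzen, and Rossmannek showed that stochastic gradient descent with too few random initializations fails to train ReLU networks of width $W$ once their depth $D$ exceeds roughly $2^{W(W+1)}$. For their model with uniform initialization and clipped output, we show that no relation between depth and width is needed. For networks of any constant width, training is asymptotically no better than a constant predictor unless the number of initializations is at least of order $D^{1-\eps}e^{cD/W}$. The underlying probability estimate is optimal up to $\eps$ and the value of $c$. For general read-out maps, we determine the probability that no layer is dead at initialization up to a factor $1+O(W^22^{-W})$, uniformly in the depth.
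\end{abstract}

\section{Introduction}

The training of a deep neural network (DNN) is a non-convex problem, and a single run of stochastic gradient descent (SGD) may get stuck. A common remedy is to start from $N$ independent random initializations and keep the best result. For ReLU networks with uniform initialization and clipped output, this procedure converges if the network, the amount of data, and $N$ grow in the right way; see \cite{JW}. This raises the question of how large $N$ has to be.

Cheridito, Jentzen, and Rossmannek \cite[Theorem 5.3]{CJR} gave a lower bound. For symmetric initializations, depth $D$, and maximal width $W$, they proved that the expected risk is at least $\kappa\in(0,1)$ times that of the best constant if
\begin{equation}\label{old}
D\ge \log(2)\,W(W+1)2^{W(W+1)}+2\quad\text{and}\quad N\le|\log\kappa|\,\big(1-2^{-W(W+1)}\big)^{3-D}.
\end{equation}
Non-convergence for other optimizers and activations is proved in \cite{DJR}, and non-convergence to global minimizers in \cite{DHJ}. The proof in \cite{CJR} finds a dead layer. By \cite{LSSK}, a network of constant width $W$ has no dead layer with probability at least $(1-2^{-W})^{D-1}$. So no argument based on dead layers alone can reach depths much below $2^W$. For scalar inputs and zero biases, \cite{LSSK} also contains a converse estimate. In \cite{RR}, the bound is shown to be asymptotically exact for finite data sets under an unproved assumption on the decay of variances.

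Our main contribution is to pass the barrier $2^W$ and to remove the imbalance between depth and width altogether. We first state a special case in the setup of \cite[Theorem 1.1]{CJR}.

An architecture is a vector $a=(a_0,\dots,a_D)\in\N^{D+1}$ with $D\ge2$, $a_0=d$, and $a_D=1$. A network is a tuple $\theta$ of matrices $\theta_j\in\R^{a_j\times(a_{j-1}+1)}$ whose last columns are the biases. Let $y_*$ denote the last coordinate of a vector $y$ and $\rho$ the componentwise ReLU function. We set
\begin{equation}\label{net}
h_0(y)=y,\qquad z_j(y)=\theta_jh_{j-1}(y),\qquad h_j(y)=\big(\rho(z_j(y)),y_*\big).
\end{equation}
The realization function is $\mathcal R^\theta(x)=z_D(x,1)$, and it is composed with a read-out map $\clip$. Given a random input $X\in[0,1]^d$ and a target $\mathcal E\colon[0,1]^d\to[0,1]$, the true risk is $\E|\clip(\mathcal R^\theta(X))-\mathcal E(X)|$. We run $N$ SGD trajectories for the square loss, with batch size $M$ and $T$ steps of arbitrary sizes, and select one iterate by any rule. Let $\cV_{a,M,N,T}$ be its expected true risk, and let $\cV_*=\inf_{r\in\R}\E|r-\mathcal E(X)|$. Then $\cV_*>0$ unless $\mathcal E(X)$ is a.s.\ constant.

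\begin{theorem}\label{intro}
Let $\clip(x)=\max\{0,\min\{x,1\}\}$, and let all initial parameters be independent and uniform on $[-\mathfrak b,\mathfrak b]$, where $\mathfrak b>0$. For every $\eps\in(0,1)$, there are $c,C>0$, depending only on $d,\mathfrak b,\eps$, such that for all $a,M,N,T$,
\begin{equation}\label{intro1}
\cV_{a,M,N,T}\ge\big(1-CN\min\{D,a_1,\dots,a_{D-1}\}^{\eps-1}\big)\cV_*.
\end{equation}
If $a_1=\dots=a_{D-1}=W$ for some $W\in\N$, then
\begin{equation}\label{intro2}
\cV_{a,M,N,T}\ge\big(1-CND^{\eps-1}e^{-cD/W}\big)\cV_*.
\end{equation}
\end{theorem}

In particular,
\begin{equation}
\inf_{N\in\N}\ \liminf_{\min\{D,a_1,\dots,a_{D-1}\}\to\infty}\ \inf_{M,T}\ \cV_{a,M,N,T}\ge\cV_*.
\end{equation}
In \cite[Corollary 5.4]{CJR}, this is proved with a limit superior, that is, along one sequence of extremely narrow architectures. Here it holds along every sequence. Moreover, \eqref{intro2} drops the first condition in \eqref{old} and raises the admissible order of $\log N$ from $D2^{-W(W+1)}$ to $D/W+\log D$. Our main result, Theorem~\ref{main}, also treats arbitrary continuous read-out maps, for which it replaces $2^{-W(W+1)}$ by the exact rate $2^{-W}$.

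The reason for Theorem~\ref{intro} is that a deep random network maps the whole input domain into a thin cone, far from the origin. Its output then lies in one of the two half-lines on which $\clip$ is constant, and all gradients vanish. Such alignment has been studied for Gaussian networks without biases. The angle between two inputs is analyzed in \cite{JN}, where an exponential decay at finite width is predicted, and in \cite{MP}. By \cite[Theorem 3.1]{BBC}, the output has one sign on the sphere with probability at least $0.9$ if $d$ is large, $D\ge d^3$, and $(Dd)^{20}\le W\le e^{\sqrt D}$. Since $M$ and $T$ are unrestricted, we need alignment of all inputs at once, for non-Gaussian weights with biases, and with the right failure probability at every width. We obtain it from a comparison with linear networks and a fractional moment estimate for the diameters of linear regions.

Section~\ref{s2} describes the algorithm, and Section~\ref{s3} identifies initializations from which it cannot recover. Sections~\ref{s4} and~\ref{s5} provide tools, which we use in Section~\ref{s6} to estimate the probability of these initializations. The main results follow in Section~\ref{s7}.

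\section{Mathematical description of the training method}\label{s2}

We allow more general losses, initializations, and optimizers than in the introduction.

\begin{setting}\label{set}
Let $d,N\in\N$, $u<v$, $\clip\in C(\R,\R)$, and let $a$ be an architecture. Let $\mu$ be a probability distribution with an even log-concave density and variance $\sigma^2$. On a probability space $(\Omega,\mathcal F,\Pm)$, let $X$ be a $[u,v]^d$-valued and $\mathcal B$ a bounded real random variable, and put $\mathfrak L(\theta)=\E|\clip(\mathcal R^\theta(X))-\mathcal B|$.

For $\nu\le N$ and $t\in\N$, let $\mathcal L^{\nu,t}\colon C([u,v]^d,\R)\times\Omega\to\R$ be any function. Let $\mathcal G^{\nu,t}_i(\theta)$ agree with the $i$-th partial derivative of $\theta\mapsto\mathcal L^{\nu,t}(\clip\circ\mathcal R^\theta|_{[u,v]^d})$ wherever it exists. Let $\Theta^{\nu,t}$, $t\in\N_0$, be random networks such that all coordinates of $\Theta^{1,0},\dots,\Theta^{N,0}$ are independent with law $\mu$ and, pointwise on $\Omega$,
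\begin{equation}\label{rule}
\mathcal G^{\nu,s}_i(\Theta^{\nu,s-1})=0\ \text{ for all }s\in\{1,\dots,t\}\quad\Longrightarrow\quad\Theta^{\nu,t}_i=\Theta^{\nu,t-1}_i.
\end{equation}
For a random variable $\mathbf k$ with values in $\{1,\dots,N\}\times\N_0$, put
\[
\cV=\E[\min\{\mathfrak L(\Theta^{\mathbf k}),1\}],\qquad \cV_*=\min\big\{\inf\nolimits_{r\in\R}\E|r-\mathcal B|,1\big\}.
\]
\end{setting}

Condition \eqref{rule} holds for SGD, momentum SGD, and Adam without weight decay; compare \cite{DHJ,DJR}. We fix $R\ge1$ and say that $\clip$ \emph{saturates} if it is constant on $(-\infty,-R]$ and on $[R,\infty)$. We write $Q=[u,v]^d\times\{1\}$, fix $y_0\in Q$, and put
\[
n=\min_{0<j<D}a_j,\qquad W=\max_{0<j<D}a_j,\qquad \tau_l=\sum_{j=1}^l\frac1{a_j},\qquad\pi_l=\prod_{j=1}^l(1-2^{-a_j}).
\]
Let $\tau=\tau_{D-1}$ and $\pi=\pi_{D-1}$. The relevance of $\tau$ for early training was observed in \cite{HR18}.

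Constants $c,C>0$ may change from line to line. They may depend on $d,u,v,\mu,R$ and on exponents such as $\eps,\gamma,r,A$, but not on the architecture. We write $\E[Y;G]$ for $\E[Y1_G]$.

\section{DNNs that stay constant during training}\label{s3}

\begin{definition}
A network is \emph{dead} if, for some $0<j<D$, all coordinates of $z_j$ are negative on $Q$. It is \emph{saturated} if $|z_D|>R$ on $Q$. It is \emph{frozen} if it is dead or saturated.
\end{definition}

Probabilities of these properties refer to a network with independent $\mu$-distributed entries. The next lemma adapts the argument of \cite[Sections 3 and 4]{CJR}.

\begin{lemma}\label{stuck}
In Setting~\ref{set}, one has $\cV\ge\Pm(\mathrm{dead})^N\cV_*$. If $\clip$ saturates, then $\cV\ge\Pm(\mathrm{frozen})^N\cV_*$.
\end{lemma}

\begin{proof}
Since $Q$ is compact, the condition that $z_j$ is negative on $Q$ is an open condition on $(\theta_1,\dots,\theta_j)$. Under it, the realization on $[u,v]^d$ is a constant that does not depend on $\theta_1,\dots,\theta_j$. The corresponding partial derivatives therefore vanish, whatever the later matrices are. By \eqref{rule} and induction, $\theta_1,\dots,\theta_j$ never change.

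Saturation is also an open condition, and since $Q$ is connected, it forces $z_D$ to have one sign on $Q$. If $\clip$ saturates, then $\clip\circ\mathcal R^\theta$ is constant on $[u,v]^d$ and locally constant in $\theta$, so no parameter changes.

Hence, if all $N$ initializations are dead, respectively frozen, the selected network predicts a constant, and $\min\{\mathfrak L(\Theta^{\mathbf k}),1\}\ge\cV_*$.
\end{proof}

\section{Comparison with linear networks}\label{s4}

To \emph{gate} a neuron means to replace its ReLU by multiplication with a number in $\{0,1\}$. The gate is open if this number is $1$. \emph{Random gates} are independent fair coins, independent of $\theta$. To \emph{flip} a neuron means to change the signs of its incoming row and outgoing column. Flips preserve the law of $\theta$. For a single input, ReLUs can be traded for random gates; see \cite{HN}. We need two statements about all inputs at once. The first is proved in the manner of the contraction principle \cite[Theorem 4.12]{LT}.

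\begin{lemma}\label{contr}
Let $L<D$. Replacing all ReLUs in the layers $j>L$ by random gates does not increase the probability of saturation.
\end{lemma}

\begin{proof}
We replace one ReLU at a time, from the last hidden layer downwards. Consider a neuron with pre-activation $z$ such that all higher layers are already gated. The output is $f+\beta\rho(z)$, where $\beta$ does not depend on the input. Put $f'=f+\beta z$. A flip of the neuron fixes $f$ and turns $(z,\beta)$ into $(-z,-\beta)$. So the outputs before and after the flip are, in some order, the functions $\max\{f,f'\}$ and $\min\{f,f'\}$. With a random gate, the output is $f$ or $f'$ with equal probability.

Let $I(f)$ be the indicator of the event that $f>R$ on $Q$. Then
\[
I(\max\{f,f'\})+I(\min\{f,f'\})\ge I(f)+I(f').
\]
Taking expectations shows that gating does not increase the probability that the output exceeds $R$ on $Q$. The same holds for the event that it is below $-R$ on $Q$. Saturation is the disjoint union of these two events.
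\end{proof}

A \emph{stack} is a sequence of $L$ random hidden layers as in \eqref{net}, with an input space of any dimension. When discussing a stack, we number its layers $1,\dots,L$ and write $\tau$ for the sum of their reciprocal widths, $K$ for the number of neurons, and $n\in\N$ for a lower bound on the widths.

For a pattern $g\in\{0,1\}^K$, let $z_{j,i}^g$ and $h_j^g$ be the linear maps obtained by gating all neurons according to $g$. A vector $y$ \emph{realizes} $g$ if $(2g_{j,i}-1)z^g_{j,i}(y)>0$ for all $j,i$. In this case, $h_L(y)=h_L^g(y)$. From now on, $V$ is a subspace of the input space of dimension at most $d+1$, and $\cP$ is the set of patterns realized in $V$. Polynomial bounds on the expected number of patterns go back to \cite{HR19}. We use the following weighted form.

\begin{lemma}\label{count}
Let $F_g(\theta)\ge0$ be measurable and invariant under flips, and let $\mathbf g$ consist of random gates. Then $\E\sum_{g\in\cP}F_g\le(K+1)^{d+1}\E F_{\mathbf g}$.
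\end{lemma}

\begin{proof}
Fix $\theta$ and $g$. Flipping the neuron $(j,i)$ changes the sign of the linear form $z^g_{j,i}$ and leaves all the other forms unchanged. On $V$, the $K$ forms attain at most $\sum_{i\le d+1}\binom Ki\le(K+1)^{d+1}$ sign vectors without zeros. Hence $g\in\cP$ for at most $(K+1)^{d+1}$ of the $2^K$ combinations of flips. Averaging over them gives $\E[F_g;g\in\cP]\le2^{-K}(K+1)^{d+1}\E F_g$. It remains to sum over $g$.
\end{proof}

\section{Lengths and angles in random DNNs}\label{s5}

Let $\omega$ have independent entries with a common even log-concave density of variance $\sigma^2$, and let $p,q$ be orthonormal. Then $(\omega\cdot p,\omega\cdot q)/\sigma$ is isotropic and log-concave. So its density $f$ satisfies
\begin{equation}\label{dens}
c\,1_{\{|x|\le c\}}\le f(x)\le Ce^{-c|x|}
\end{equation}
with universal constants; see \cite[Section 5]{LV} and \cite{KS}. In particular, $\omega\cdot p$ has a bounded density and bounded moments of each order.

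We will repeatedly meet matrices $\Gamma=\frac1k\sum_{i=1}^kZ_i+O(1/k)$ of size at most $2\times2$, where the error is deterministic and the $Z_i$ are i.i.d.\ with mean $\bar\Gamma$ and bounded moments of each order. The Marcinkiewicz--Zygmund inequality gives $\E\|\Gamma-\bar\Gamma\|^r\le Ck^{-r/2}$. Fix $c_0>0$, let $G=\{\|\Gamma-\bar\Gamma\|\le c_0\}$, and let $f$ have bounded $C^2$-norm on the corresponding ball. Markov's inequality and Taylor's formula yield, for every $A$,
\begin{equation}\label{taylor}
\Pm(G^c)\le Ck^{-A},\qquad\E[f(\Gamma);G]=f(\bar\Gamma)+O(1/k).
\end{equation}

We divide a layer of width $k$ by $(\sigma^2k/2)^{1/2}$ and denote the resulting map by $\phi$. Accordingly, $H_j=\Lambda_j^{-1/2}h_j$ and $H_j^g=\Lambda_j^{-1/2}h_j^g$, where $\Lambda_j=\prod_{i=1}^j\sigma^2a_i/2$. Estimates for $\phi$ are iterated by conditioning on the preceding layers and using positive homogeneity.

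Let $[H]$ be the $\frac12$-H\"older constant of a map $H$ on the unit ball of $V$. If $H$ is linear, then $\|H|_V\|\le[H]$.

\begin{lemma}\label{length}
Let $H$ be $H_L$ or $H_L^{\mathbf g}$, let $p$ be a unit vector, and let $r,A\ge1$.
\begin{enumerate}[\rm(a)]
\item $\E[H]^r\le Ce^{C\tau}$. The same holds for $\omega\cdot H$ if $\omega$ is as in \eqref{dens} and independent of $H$.
\item $\Pm(|H(p)|\le\delta)\le e^{C'\tau}\delta^r+CLn^{-A}$ for all $\delta>0$, where $C'$ does not depend on $A$.
\item Let $O$ be the event that each layer has a positive pre-activation at $p$ or, in the gated case, an open gate. Then $\E[|H(p)|^{-1/2};O]\le e^{C\tau}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For real $x,x'$, one has $(\rho(x)-\rho(x'))^2+(\rho(-x)-\rho(-x'))^2\le(x-x')^2$. By symmetry of the rows, $|\phi(y)-\phi(y')|^2/|y-y'|^2$ is thus a scalar $\Gamma$ as above with $\bar\Gamma\le1$. For a gated layer, $\bar\Gamma=1$. If $r$ is even, expanding the power gives $\E\Gamma^{r/2}\le1+C/k$. Hence
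\[
\E|H(y)-H(y')|^r\le e^{C\tau}|y-y'|^r,
\]
and the same bound holds for $\omega\cdot H$ up to a constant factor. For $r\ge4(d+1)$, the claim follows from Kolmogorov's criterion \cite[Theorem I.2.1]{RY}, whose bound is linear in the constant of the hypothesis and independent of the target space. Jensen's inequality gives the remaining $r$.

(b) In both cases, $|\phi(p)|^2$ has the law of $\Xi+2p_*^2/(\sigma^2k)$. Here $\Xi=\frac2k\sum_i\mathbf g_i\xi_i^2$ has mean $1$, and $\xi_i=\omega_i\cdot p/\sigma$ for the rows $\omega_i$. By \eqref{taylor} with $c_0=1/2$, one has $\E[|\phi(p)|^{-r};G]\le1+C'/k$. We iterate and apply Markov's inequality.

(c) Keeping one open summand and using the bounded density gives $\E[\Xi^{-3/8};\Xi>0]\le Ck^{3/8}$. We apply \eqref{taylor} on $\{|\Xi-1|\le1/2\}$ and H\"older's inequality on the complement to get
\begin{equation}\label{neg}
\E[\Xi^{-1/4};\Xi>0]\le1+C/k.
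\end{equation}
Iteration completes the proof.
\end{proof}

Let $s(y,y')=|y\wedge y'|/(|y||y'|)$ be the sine of the angle between two non-zero vectors. It satisfies the triangle inequality, since it is the operator norm of the difference of the projections onto $\R y$ and $\R y'$.

\begin{lemma}\label{pair}
Let $\phi$ be a normalized ReLU layer of width $k$, and let $p,q$ be unit vectors with $p\cdot q\ge0$. Put $s=s(p,q)$ and $s'=s(\phi(p),\phi(q))$. There is an event $G$ such that, for all $A$ and $r\ge2$, one has $\Pm(G^c)\le Ck^{-A}$ and
\begin{align}
\E[(s')^r;G]&\le s^r(1-cs+C/k),\label{p1}\\
\E[(|\phi(q)|/|\phi(p)|)^r;G]&\le1+Cs/k,\label{p2}\\
\E[1/s';G]&\le(1+C/k)/s+C\qquad\text{if }s>0.\label{p3}
\end{align}
\end{lemma}

\begin{proof}
We may assume that the angle $\vartheta$ between $p$ and $q$ is positive. For a row $\omega$, put $\xi=\omega\cdot p/\sigma$, $\xi'=\omega\cdot q/\sigma$, and $\eta_\pm=(\xi\pm\xi')/|p\pm q|$. The pair $(\eta_+,\eta_-)$ satisfies \eqref{dens}. Hence
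\[
\kappa:=\E\rho(-\xi\xi')=\E\rho\big(\sin^2(\vartheta/2)\eta_-^2-\cos^2(\vartheta/2)\eta_+^2\big)\in[cs^3,Cs^3].
\]
By symmetry, $2\E\rho(\xi)^2=1$ and $2\E[\rho(\xi)\rho(\xi')]=\E\rho(\xi\xi')=\cos\vartheta+\kappa$. Therefore, the Gram matrix $\Gamma$ of the two vectors $(\phi(p)\pm\phi(q))/|p\pm q|$ is as in \eqref{taylor}, with
\[
\bar\Gamma=\mathrm{diag}\Big(1+\frac{\kappa}{1+\cos\vartheta},\,1-\frac{\kappa}{1-\cos\vartheta}\Big),\qquad\det\bar\Gamma=1-\frac{\kappa(2\cos\vartheta+\kappa)}{s^2}.
\]
One has $\bar\Gamma_{22}\ge2\E[\eta_-^2;\eta_+>|\eta_-|]\ge c$ and $c\le2\cos\vartheta+\kappa\le C$. It follows that
\[
\max\{c,1-Cs\}\le\det\bar\Gamma\le1-cs.
\]
Let $G$ be as in \eqref{taylor}, with $c_0$ so small that $\Gamma$ is uniformly positive definite on $G$.

With $e_\pm=(\cos(\vartheta/2),\pm\sin(\vartheta/2))$, one has $|\phi(p)|^2=e_+^\top\Gamma e_+$, $|\phi(q)|^2=e_-^\top\Gamma e_-$, and $e_\pm^\top\bar\Gamma e_\pm=1$. Moreover,
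\[
\Big(\frac{s'}s\Big)^2=\frac{\det\Gamma}{(e_+^\top\Gamma e_+)(e_-^\top\Gamma e_-)},\qquad\frac{|\phi(q)|^2}{|\phi(p)|^2}=1-\frac{2s\Gamma_{12}}{e_+^\top\Gamma e_+}.
\]
Applying \eqref{taylor} to the powers $r/2$ and $-1/2$ of the first expression gives \eqref{p1} and \eqref{p3}. The power $r/2$ of the second equals $1+sf(\Gamma)$, where $f(\bar\Gamma)=0$ and the $C^2$-norm of $f$ is bounded uniformly in $s$. This gives \eqref{p2}.
\end{proof}

Next, we show that two inputs become aligned and that their lengths grow at the same rate.

\begin{lemma}\label{align}
Let $\eps\in(0,1/2]$ and $A\ge1$. Consider a stack with $\tau\le\sqrt n$ and unit vectors $p,q$ with $p_*,q_*>0$. With probability at least $1-CLn^{-A}$,
\[
s(H_L(p),H_L(q))\le n^\eps/\min\{L,n\}\qquad\text{and}\qquad|H_L(p)|\ge|H_L(q)|/n.
\]
\end{lemma}

\begin{proof}
Let $G_1$ be the event that $|H_1(p)|^2,|H_1(q)|^2\in[1/2,3/2]$. From the first layer on, the images are non-zero and have non-negative entries. So Lemma~\ref{pair} provides an event $G_j$ for each layer $j\ge2$. Put $s_j=s(H_j(p),H_j(q))$, $m_j=\min\{j,n\}$, and $x_j=\E[s_j^r;G_1\cap\dots\cap G_j]$. For some $C'\ge1$ and all $s\in[0,1]$,
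\[
s^r(1-cs+C/n)-(1-1/m_j)^{r+1}s^r\le s^r\big((C+r+1)/m_j-cs\big)\le C'm_j^{-r-1}.
\]
Thus \eqref{p1} gives $x_j\le(1-1/m_j)^{r+1}x_{j-1}+C'm_j^{-r-1}$. Since $m_{j-1}\ge m_j-1$, induction yields $x_j\le C'm_j^{-r}$.

Take $r\ge A/\eps$. Then the event $G$ that all $G_j$ occur and $s_j\le n^\eps/m_j$ for all $j\le L$ has probability at least $1-CLn^{-A}$. By \eqref{p2},
\[
\E\Big[\frac{|H_L(q)|^r}{|H_L(p)|^r};G\Big]\le3^{r/2}\prod_{j=2}^L\Big(1+\frac{Cn^\eps}{m_{j-1}a_j}\Big)\le C\exp\big(Cn^{\eps-1}(1+\log n+\tau)\big)\le C.
\]
Markov's inequality completes the proof.
\end{proof}

The last lemma of this section shows that areas shrink faster than squared lengths. The rate for lengths is known from \cite{HN}, and the gap corresponds to the spacing of Lyapunov exponents in \cite{New}.

\begin{lemma}\label{gap}
There is $c_1>0$ such that, for every $A$, all large $n$, and all orthonormal $p,q$, each of the events
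\[
\big\{|H_L(p)|^2<e^{-11\tau/4}\big\},\qquad\big\{|H^{\mathbf g}_Lp\wedge H^{\mathbf g}_Lq|^2>e^{-27\tau/4}\big\}
\]
has probability at most $Ce^{-c_1\tau}+CLn^{-A}$.
\end{lemma}

\begin{proof}
Let $P$ be a matrix with $\ell\in\{1,2\}$ orthonormal columns, rows $P_i$, and last row $P_*$. Call it flat if $|P_i|\le n^{-1/4}$ for all $i$. Its image under a normalized gated layer has the Gram matrix
\[
\Gamma=\frac2k\sum_{i=1}^k\mathbf g_i\xi_i\xi_i^\top+\frac2{\sigma^2k}P_*P_*^\top,\qquad\xi_i=P^\top\omega_i/\sigma.
\]
For $\ell=1$, this also describes a ReLU layer, since $1_{\{\xi_i>0\}}$ is a fair coin independent of $|\xi_i|$. Let $G$ be the event that $Y=\Gamma-I$ has norm at most $1/2$ and $\max_i|\xi_i|\le k^{1/8}$. Then $\Pm(G^c)\le Ck^{-A}$. On $G$, the orthonormalized image $\phi(P)\Gamma^{-1/2}$ has rows of norm $O(k^{-3/8})$, so it is flat.

Suppose that $P$ is flat. Expanding the fourth moment gives
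\[
\E|\xi_1|^4=\ell(\ell+2)+O\Big(\sum\nolimits_i|P_i|^4\Big)=\ell(\ell+2)+O(n^{-1/2}).
\]
Hence $k\,\E\operatorname{tr}Y=O(n^{-1/2})$ and $k\,\E\operatorname{tr}Y^2=2\ell(\ell+2)-\ell+O(n^{-1/2})$. On $G$ and for $|r|\le1$,
\[
(\det\Gamma)^r=1+r\operatorname{tr}Y-\tfrac r2\operatorname{tr}Y^2+\tfrac{r^2}2(\operatorname{tr}Y)^2+O(\|Y\|^3).
\]
With $\lambda_1=5/2$ and $\lambda_2=7$, we obtain
\[
\E[(\det\Gamma)^r;G]=1+k^{-1}\big(-r\lambda_\ell+O(r^2+n^{-1/2})\big).
\]
Choose $r_0>0$ small and then $n$ large, so that the $O$-term is at most $r_0/8$ for $r=\pm r_0$.

The squared length or area after $L$ layers is the product of the successive determinants. The first layer, where $P$ need not be flat, contributes a bounded factor. On the intersection of the events $G$, the $r$-th moment of the product is therefore at most $Ce^{(-r\lambda_\ell+r_0/8)\tau}$. Markov's inequality, with $r=-r_0$ for $\ell=1$ and $r=r_0$ for $\ell=2$, proves the claim with $c_1=r_0/8$.
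\end{proof}

\section{Quantitative bounds for frozen initializations}\label{s6}

\subsection{Arbitrary architectures}

\begin{proposition}\label{poly}
For every $\eps\in(0,1/2)$ and every architecture, $\Pm(\mathrm{not\ saturated})\le C\min\{D,n\}^{2\eps-1}$.
\end{proposition}

\begin{proof}
We may assume that $m=\min\{D,n\}$ is large. Put $L=m-1$, so that $\tau_L\le1$. By Lemma~\ref{contr}, we may gate the layers $j>L$ at random. Write $\theta_j=(\bar\theta_j,b_j)$, where $b_j$ is the bias column. Define $\psi_D=1$ and $\psi_j=\mathrm{diag}(\mathbf g_j)\bar\theta_{j+1}^\top\psi_{j+1}$ for $L<j<D$. On $Q$, the output is
\begin{equation}\label{hyb}
\tilde z(y)=\psi_{L+1}\cdot\theta_{L+1}h_L(y)+\beta,\qquad\beta=\sum_{j=L+2}^D\psi_j\cdot b_j.
\end{equation}
Let $O$ be the event that every gated layer has an open gate.

Outside $O$, the output is constant on $Q$, so saturation fails only if $|\tilde z(y_0)|\le R$. The image of $y_0$ in any hidden layer has length at least $1$. By \eqref{taylor}, with probability at least $1-C/m$, each of the last two hidden layers multiplies this length by at least $c\sqrt m$. The density bound for the last row now gives $\Pm(|\tilde z(y_0)|\le R)\le C/m$.

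Next, consider $O$. Given $\psi_{j+1}\ne0,\psi_{j+2},\dots,\psi_D$, the ratio $|\psi_j|^2/|\psi_{j+1}|^2$ has the form $\sigma^2a_j\Xi/2$. By \eqref{neg}, the conditional expectation of $(|\psi_{j+1}|/|\psi_j|)^{1/2}$ on $\{\mathbf g_j\ne0\}$ is at most $1/2$. Since the biases are independent of the $\psi_j$,
\[
\E\Big[\Big(\frac{R+|\beta|}{|\psi_{L+1}|}\Big)^{1/2};O\Big]\le R^{1/2}+C\sum_{j=L+2}^D2^{-(j-L-1)}\le C.
\]
So $R+|\beta|\le m^2|\psi_{L+1}|$ on $O$, except with probability $C/m$.

Condition on $\psi_{L+1}\neq0$. Then $\omega=\theta_{L+1}^\top\psi_{L+1}/|\psi_{L+1}|$ is as in \eqref{dens} and independent of $h_L$. By \eqref{hyb}, it suffices to show that $|\omega\cdot h_L|>m^2$ on $Q$, except with probability $Cm^{2\eps-1}$.

Take an $m^{-8}$-net $\mathcal N$ in $\{y/|y|\colon y\in Q\}$ with at most $Cm^{8(d+1)}$ points. Fix $q\in\mathcal N$ and write $\hat H=H_L/|H_L|$. We apply Lemmas~\ref{length} and~\ref{align} with $m$ in place of $n$ and large exponents, and then the moment bounds for $\omega$. Except with probability $C/m$, all $p\in\mathcal N$ satisfy
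\[
[\omega\cdot H_L]\le m,\quad|H_L(p)|\ge m^{-1},\quad|\hat H(p)-\hat H(q)|\le2m^{\eps-1},\quad|\omega\cdot(\hat H(p)-\hat H(q))|\le m^{2\eps-1}.
\]
Except with probability $Cm^{2\eps-1}$, one also has $|\omega\cdot\hat H(q)|\ge3m^{2\eps-1}$. Then $|\omega\cdot H_L(y/|y|)|\ge2m^{-2}-m^{-3}\ge m^{-2}$ for all $y\in Q$. Since $|y|\ge1$ and $\Lambda_L^{1/2}>m^4$, the claim follows.
\end{proof}

\subsection{Architectures with comparable widths}

Fix $\gamma\in(0,1]$. For $B\ge1$, a \emph{block} is a stack with input dimension at most $W+1$, widths in $[W^\gamma,W]$, and
\[
B\log W\le\tau\le3B\log W.
\]
If $W$ is large in terms of $B$, a block satisfies $L<K+1\le W^3$ and $\tau\le\sqrt n$ for $n=\lceil W^\gamma\rceil$. The errors $CLn^{-A}$ in Section~\ref{s5} can then be made smaller than any fixed power of $1/W$.

We first show that very unlikely events contribute little to the expected number of patterns.

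\begin{lemma}\label{ui}
For all $A,B\ge1$, there is $A'$ such that, for all large $W$, every block, every $V$, and every event $E$,
\[
\E[\#\cP;E]\le W^{A'}\Pm(E)+W^{-A}.
\]
\end{lemma}

\begin{proof}
Let $\delta=W^{-A_1}$ and $r=2d+4$. In this proof, $C$ may depend on $B$ but not on $A_1$, and $W$ is large in terms of $A_1$. Take a $\delta$-net $\mathcal N$ of the unit sphere of $V$ with at most $(3/\delta)^{d+1}$ points. Call the neuron $(j,i)$ close to $q\in\mathcal N$ if $|z^g_{j,i}(q)|\le\delta\|z^g_{j,i}|_V\|$. Call $g$ crowded if at least $r$ neurons are close to one point of $\mathcal N$. This property is invariant under flips.

Fix $q$ and use random gates. By Lemma~\ref{length}(a),(b) with exponent $4(d+2)$ and the moment bounds for the rows, the following holds except with probability $W^C\delta^{d+2}$: all rows have norm at most $W$, and for all $j<L$,
\[
\|H_j^{\mathbf g}|_V\|\le\delta^{-1/4},\qquad|H_j^{\mathbf g}q|\ge\delta^{1/4}.
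\]
The row $\omega$ of a close neuron in layer $j$ then satisfies $|\omega\cdot H^{\mathbf g}_{j-1}q|<2W\delta^{1/2}|H^{\mathbf g}_{j-1}q|$. Given the gates and the preceding rows, this inequality has probability at most $CW\delta^{1/2}$. It therefore holds for $r$ or more neurons with probability at most $(CKW\delta^{1/2})^r\le W^C\delta^{d+2}$. By a union bound over $\mathcal N$ and Lemma~\ref{count}, the expected number of crowded patterns in $\cP$ is at most $W^C\delta$. We choose $A_1$ so that this is at most $W^{-A}$.

Now let $g\in\cP$ not be crowded, and let $q\in\mathcal N$ be within distance $\delta$ of a unit vector realizing $g$. Then $g_{j,i}=1_{\{z^g_{j,i}(q)>0\}}$ with fewer than $r$ exceptions. The point $q$ and the set of exceptions determine $g$ layer by layer. So there are at most $(3/\delta)^{d+1}(K+1)^r\le W^{A'}$ such patterns.
\end{proof}

A \emph{piece} is a non-empty polytope $S$ of dimension at most $d$ in the hyperplane $\{y_*=1\}$. For any subset $S$ of this hyperplane, put $\Delta(S)=\sup_{y,y'\in S}s(y,y')$, with $\Delta(\emptyset)=0$.

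Given a piece $S$ in the input space of a block, let $V$ be its linear span. For $g\in\cP$, let $V_g$ be the closure of the set of vectors in $V$ realizing $g$, and put $S_g=h_L^g(S\cap V_g)$. Almost surely, no form $z^g_{j,i}$ vanishes identically on $V$, because $h^g_{j-1}\neq0$ on $S$. Then the polyhedral cones $V_g$ cover $V$. Hence the non-empty sets $S_g$ are pieces with union $h_L(S)$.

The next lemma is the central step. It shows that the pieces shrink in total, provided that one reference input does not grow unusually slowly. Let
\[
F=\big\{|H_L(\mathbf e)|^2\ge e^{-11\tau/4}\big\},\qquad\mathbf e=(0,\dots,0,1).
\]
It is important that $F$ does not depend on $S$.

\begin{lemma}\label{block}
There are $\alpha\in(0,1/8]$ and $B,C_1\ge1$ such that, for all large $W$, every block, and every piece $S$, the sum $\Sigma=\sum_{g\in\cP}\Delta(S_g)^\alpha$ satisfies
\[
\Pm(F^c)\le W^{-1},\qquad\E[\Sigma;F]\le W^{-1}\Delta(S)^\alpha,\qquad\E\Sigma\le W^{C_1}\Delta(S)^\alpha.
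\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{gap} if $B\ge2/c_1$.

Let $p$ be the normalization of a point of $S$. Put $\chi_g=\|H^g_L|_V\|/|H_L^gp|$ if every layer has an open gate, and $\chi_g=0$ otherwise. In the latter case, $S_g$ has at most one point. In the former, for $y\in S$, the vector $p$ has distance $s(y,p)$ from $\R y$, so that $s(H_L^gy,H_L^gp)\le\chi_gs(y,p)$. Together with Lemma~\ref{length}(a),(c) and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{crude}
\Delta(S_g)\le2\chi_g\Delta(S),\qquad\E\chi_{\mathbf g}^{1/4}\le Ce^{C_2\tau},
\end{equation}
where $C_2$ does not depend on $B$. Fix $\alpha\le1/8$ with $16\alpha C_2\le c_1$. For any $B$, the third bound now follows from Lemma~\ref{count}.

For the second bound, we introduce two kinds of exceptional events. Fix an orthonormal basis of $V$, and let $E_g$ be the event that $|H_L^gq\wedge H_L^gq'|>e^{-27\tau/8}$ for two basis vectors $q,q'$. Both $E_g$ and $\chi_g$ are invariant under flips. By Lemma~\ref{gap} and H\"older's inequality,
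\begin{equation}\label{hold}
\E[\chi_{\mathbf g}^\alpha;E_{\mathbf g}]\le C e^{4\alpha C_2\tau}e^{-(1-4\alpha)c_1\tau}\le Ce^{-c_1\tau/4}.
\end{equation}

Let $E$ be the event that $F$ occurs and $|H_L(y)|<|y||H_L(\mathbf e)|/(2W)$ for some $y\in S$. We claim that $\Pm(E)\le2W^{-A}$ for every $A$ and all large $W$. Indeed, $|H_L(\mathbf e)|\ge W^{-5B}$ on $F$. By Lemma~\ref{length}(a), there is $A_1$ such that $[H_L]\le W^{A_1}$, except with probability $W^{-A}$. Take a net of mesh $W^{-2(A_1+5B+2)}$ in $\{y/|y|\colon y\in S\}$, of size polynomial in $W$. By Lemma~\ref{align}, except with probability $W^{-A}$, all its points $q$ satisfy $|H_L(q)|\ge|H_L(\mathbf e)|/W$. Passing to the nearest point of the net changes $H_L$ by at most $W^{-5B-2}$, which proves the claim.

On $F\setminus(E\cup E_g)$, all $y,y'\in S\cap V_g$ satisfy
\[
s(H_L(y),H_L(y'))\le\frac{Ce^{-27\tau/8}|y\wedge y'|}{(2W)^{-2}e^{-11\tau/4}|y||y'|}\le CW^2e^{-5\tau/8}\Delta(S).
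\]
On $E_g$, we use \eqref{crude} and \eqref{hold}. On $E$, we use \eqref{crude} and the Cauchy--Schwarz inequality. By Lemma~\ref{count},
\[
\E[\Sigma;F]\le C\Delta(S)^\alpha\Big(W^{3(d+1)}\big(W^{2\alpha}e^{-5\alpha\tau/8}+e^{-c_1\tau/4}\big)+\big(W^{3(d+1)}e^{C_2\tau}\,\E[\#\cP;E]\big)^{1/2}\Big).
\]
Choose $B$ so large that the first summand is at most $W^{-2}$. For this $B$, Lemma~\ref{ui} and the claim show that the second summand is at most $W^{-2}$ for large $W$. This completes the proof.
\end{proof}

We return to a full network and put $\Delta_j=\Delta(h_j(Q))$. To combine the blocks, we penalize those in which $F$ fails and take a fractional moment. This device is borrowed from the theory of directed polymers; see \cite{Lac}.

\begin{proposition}\label{collapse}
If $W$ is large, $n\ge W^\gamma$, $j<D$, and $\tau_j\ge B\log W$, then $\E\Delta_j\le e^{-c\tau_j}$.
\end{proposition}

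\begin{proof}
Split the first $j$ layers into consecutive blocks by ending a block as soon as its reciprocal widths add up to at least $B\log W$, and attach the remainder to the last block. This gives $k\ge\tau_j/(3B\log W)$ blocks.

Starting from $Q$, we subdivide and map the pieces through each block as above. Let $\Psi_i$ be the sum of $\Delta(S)^\alpha$ over the pieces after $i$ blocks, so that $\Psi_0\le1$. Put $\Pi_i=1$ if $F$ occurs in block $i$, and $\Pi_i=W^{-C_1-1}$ otherwise. The $\Pi_i$ are independent. By Lemma~\ref{block}, applied to each piece, the conditional expectation of $\Pi_i\Psi_i$ given the earlier blocks is at most $2\Psi_{i-1}/W$. Hence $\E[\Psi_k\prod_i\Pi_i]\le(2/W)^k$.

For $\eta=1/(C_1+1)$, one has $\E\Pi_i^{-\eta}\le1+W\,\Pm(F^c)\le2$. The inequalities of Cauchy--Schwarz and Jensen give
\[
\E\Psi_k^{\eta/2}\le\Big(\E\Big[\Psi_k\prod_i\Pi_i\Big]\Big)^{\eta/2}\Big(\prod_i\E\Pi_i^{-\eta}\Big)^{1/2}\le(2/W)^{\eta k/2}\,2^{k/2}\le W^{-\eta k/4}\le e^{-c\tau_j}.
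\]
The connected set $h_j(Q)$ is the union of the final pieces. So $\Delta_j$ is at most the sum of their diameters, and thus $\Delta_j\le\min\{1,\Psi_k\}\le\Psi_k^{\eta/2}$.
\end{proof}

\begin{proposition}\label{expo}
Suppose that $n\ge W^\gamma$.
\begin{enumerate}[\rm(a)]
\item If $\tau\ge C\log(2W)$, then $\Pm(\mathrm{not\ frozen})\le e^{-c\tau}$.
\item If $W\ge C$, then $\pi\le\Pm(\mathrm{not\ dead})\le(1+Cn^22^{-n})\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
As in \cite{CJR}, a hidden layer $j\ge2$ with only negative parameters is dead. So $\Pm(\mathrm{not\ dead})\le(1-2^{-W(W+1)})^{D-2}$. Since $D-2\ge\tau-1$, this proves (a) for bounded $W$. Let $W$ now be large.

Let $\omega$ be a row of $\theta_j$, and abbreviate $h=h_{j-1}$ and $\Delta=\Delta_{j-1}$. Suppose that $\omega\cdot h(y)=r$ for some $y\in Q$ and $|r|\le R$. Then $\omega-r\mathbf e$ is orthogonal to $h(y)$, and therefore
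\begin{equation}\label{cross}
\frac{|\omega\cdot h(y_0)|}{|h(y_0)|}\le(|\omega|+R)\Delta+\frac{|r|}{|h(y_0)|}.
\end{equation}
Given the earlier layers, the left side has a bounded density, and $|\omega|+R\le\Delta^{-1/2}$ except with probability $CW\Delta^{1/2}$. Let $E_j$ be the event that a coordinate of $z_j$ has a zero in $Q$. Using \eqref{cross} with $r=0$ and Proposition~\ref{collapse}, we get
\begin{equation}\label{Ej}
\Pm(E_j)\le CW^2e^{-c\tau_{j-1}}\qquad\text{if }\tau_{j-1}\ge B\log W.
\end{equation}
Note also that $\sum_{l<j<D}e^{-c\tau_{j-1}}\le CWe^{-c\tau_l}$.

Let $O_l$ be the event that each layer $l<j<D$ has a positive pre-activation at $y_0$. By symmetry, its conditional probability given the first $l$ layers is $\pi/\pi_l$. If the network is not dead and no $E_j$ with $l<j<D$ occurs, then $O_l$ occurs, because $Q$ is connected.

(a) Let $l$ be the first index with $\tau_l\ge\tau/2$. Then $D-1-l\ge\tau/2-1$. Since $|h_j(y_0)|\ge1$ for all $j$ and $n$ is large, Lemma~\ref{length}(c) for the layers after $l$ gives
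\[
\E[|h_{D-1}(y_0)|^{-1};O_l]\le\prod_{l<j<D}(\sigma^2a_j/2)^{-1/4}e^{C/a_j}\le2^{-(D-1-l)}.
\]
By \eqref{cross} for $j=D$,
\[
\Pm(\mathrm{not\ frozen})\le\sum_{l<j<D}\Pm(E_j)+CW\,\E\Delta_{D-1}^{1/2}+C\,\E[|h_{D-1}(y_0)|^{-1};O_l]\le CW^3e^{-c\tau}.
\]
The assumption on $\tau$ allows us to absorb the prefactor.

(b) The lower bound, which is due to \cite{LSSK}, holds because $\Pm(O_0)=\pi$. Let $l$ be the first index with $\tau_l\ge C_3n$, or $l=D-1$ if there is none. Since $W\le n^{1/\gamma}$, the bound \eqref{Ej} applies to all $l<j<D$. Since $k2^{-k}$ is non-increasing in $k\in\N$, one has $1/\pi_j\le\exp(2n2^{-n}\tau_j)$. Decomposing according to the last $j$ for which $E_j$ occurs, we find
\[
\frac{\Pm(\mathrm{not\ dead})}{\pi}\le\frac1{\pi_l}+\sum_{l<j<D}\frac{\Pm(E_j)}{\pi_j}\le\exp\big(2n2^{-n}(C_3n+1)\big)+CW^3e^{-cC_3n}.
\]
For a large constant $C_3$, this is at most $1+Cn^22^{-n}$.
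\end{proof}

\subsection{A bound in the opposite direction}

\begin{proposition}\label{lower}
If $n\ge C$, then $z_D$ takes both signs on $Q$ with probability at least $cD^{-1}e^{-C\tau}$.
\end{proposition}

\begin{proof}
Fix distinct $y,y'\in Q$ with $y\cdot y'\ge0$, and put $s_j=s(h_j(y),h_j(y'))$. Let $G$ be the intersection of the events from Lemma~\ref{pair} over all hidden layers. Then $\Pm(G)\ge\prod_j(1-C/a_j)\ge e^{-C\tau}$, and iterating \eqref{p3} gives $\E[1/s_{D-1};G]\le CDe^{C\tau}$. By the Cauchy--Schwarz inequality,
\[
\E s_{D-1}\ge\Pm(G)^2/\E[1/s_{D-1};G]\ge cD^{-1}e^{-C\tau}.
\]
Given the hidden layers, \eqref{dens} shows that $z_D(y)z_D(y')<0$ with probability at least $cs_{D-1}$.
\end{proof}

\section{Main results}\label{s7}

We now translate the estimates of Section~\ref{s6} into lower bounds for the risk.

\begin{theorem}\label{main}
Let $\eps\in(0,1)$ and $\gamma\in(0,1]$. There are $c,C>0$, depending only on $d,u,v,\mu,R,\eps,\gamma$, such that in Setting~\ref{set},
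\begin{equation}\label{final}
\cV\ge(1-N\mathfrak q)\,\cV_*
\end{equation}
holds in each of the following cases.
\begin{enumerate}[\rm(i)]
\item $\clip$ saturates, the architecture is arbitrary, and $\mathfrak q=C\min\{D,n\}^{\eps-1}$.
\item $\clip$ saturates, $n\ge W^\gamma$, $\tau\ge C\log(2W)$, and $\mathfrak q=\exp\big(-c\sum_{j=1}^{D-1}1/a_j\big)$.
\item $\clip$ is any continuous function, $n\ge W^\gamma$, $W\ge C$, and $\mathfrak q=(1+Cn^22^{-n})\prod_{j=1}^{D-1}(1-2^{-a_j})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Lemma~\ref{stuck} and Bernoulli's inequality with Proposition~\ref{poly} for (i) and with Proposition~\ref{expo} for (ii) and (iii).
\end{proof}

For constant widths, the first two cases merge into one estimate that holds for all depths and widths.

\begin{corollary}\label{cor}
Let $\eps\in(0,1)$. There are $c,C>0$ such that, whenever $a_1=\dots=a_{D-1}=W$,
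\begin{equation}\label{two}
cD^{-1}e^{-CD/W}\,1_{\{W\ge C\}}\le\Pm(\mathrm{not\ frozen})\le CD^{\eps-1}e^{-cD/W}.
\end{equation}
If $\clip$ saturates, then \eqref{final} holds with $\mathfrak q=CD^{\eps-1}e^{-cD/W}$.
\end{corollary}

\begin{proof}
Here $\tau=(D-1)/W\in[D/(2W),D/W]$. The lower bound follows from Proposition~\ref{lower}, since a network whose output changes sign is not frozen.

Let $C_0$ be a large constant. If $\tau\ge C_0\log(2D)$, then $W\le D$, and Proposition~\ref{expo}(a) bounds the probability by $e^{-c\tau}\le D^{-1}e^{-c\tau/2}$. Otherwise, $\min\{D,W\}\ge cD/\log(2D)$, and Proposition~\ref{poly} bounds it by $CD^{\eps/2-1}$. In this case, $(2D)^{-\eps/2}\le e^{-\eps\tau/(2C_0)}$. This proves \eqref{two}, and the last statement follows from Lemma~\ref{stuck}.
\end{proof}

Theorem~\ref{intro} is the special case of Theorem~\ref{main}(i) and Corollary~\ref{cor} in which $\mu$ is uniform and $R=1$.

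We close with two remarks on the scope. First, \eqref{two} and Proposition~\ref{expo}(b) show that our probability estimates are sharp, but they do not imply that SGD succeeds for larger $N$. Second, \cite[Theorem 5.3]{CJR} allows any independent initialization whose coordinates are negative with probability bounded away from zero. We assume a fixed symmetric log-concave law. This includes the uniform law of \cite[Theorem 1.1 and Corollary 5.4]{CJR} and centered Gaussian laws, but not schemes whose variance shrinks with the width.

\end{document}
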